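# THE GRADIENT COMPLEXITY OF THE INEXACT BOOSTED DIFFERENCE OF CONVEX ALGORITHM IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Inexact Boosted Difference of Convex Algorithm (iBDCA) minimizes $g-h$, where $g,h$ are differentiable and $\rho$-strongly convex and $\nabla g$ is $L$-Lipschitz. Its known inner solver takes about $2\kappa\ln\kappa$ gradient steps per subproblem, where $\kappa=L/\rho$. We show how far this cost can be reduced in high dimension. First, when $\kappa$ and $L\Delta/\varepsilon^2$ exceed absolute constants, generating iterates that reach gradient norm $\varepsilon$ from an initial gap $\Delta$ takes $\Theta(\sqrt\kappa\,L\Delta/\varepsilon^2)$ first-order evaluations of $g$ in the worst case. The lower bound holds for quadratic $g$, for every monotone line search, and for randomized implementations that know $h$ and share work between subproblems. Second, for one quadratic subproblem and deterministic solvers, we find the exact minimax number of evaluations. It is given by a ratio of elliptic integrals, is asymptotic to $1.4157\ldots\sqrt\kappa$, and is attained by gradient descent with suitable step sizes.

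**Keywords:** boosted difference of convex functions algorithm; lower bounds; oracle complexity; random matrices; relative error; Zolotarev polynomials

## 1. Introduction

We study the cost of solving the *Difference of Convex* (DC) problem

$$(\mathcal P)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ \phi(x):=g(x)-h(x). \tag{1.1}$$

Here $g$ and $h$ are continuously differentiable and strongly convex with modulus $\rho>0$, and $\nabla g$ is Lipschitz continuous with constant $L>\rho$. The initial point satisfies $\phi(x_0)-\inf\phi\le\Delta$. We write $\kappa=L/\rho$.

The Boosted DC Algorithm of Aragón-Artacho et al. (2018) minimizes $g-\langle\nabla h(x_k),\cdot\rangle$ and then searches along the line from $x_k$ through the minimizer. In the iBDCA of Bui et al. (2026), the minimizer is replaced by any point $y_k$ with

$$\|\nabla g(y_k)-\nabla h(x_k)\|\le\frac\rho2\|y_k-x_k\|. \tag{1.2}$$

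Their Corollary 3.8 shows that $\lceil 2\log_{1-1/\kappa}\frac1{1+2\kappa}\rceil\sim2\kappa\ln\kappa$ gradient steps produce such a point.

There are two ways to lower this cost. One can use a better solver for each subproblem. One can also share work between subproblems, since they all involve the same function $g$ and differ only in a linear term. We establish the limits of both.

- **A whole run.** For large $\kappa$, $L\Delta/\varepsilon^2$ and dimension, every implementation needs at least a constant times $\sqrt\kappa\,L\Delta/\varepsilon^2$ evaluations of $g$, in the worst case, before its iterates reach $\|\nabla\phi\|\le\varepsilon$ (Theorem 3.6). This order is attained (Proposition 3.2). Gradient descent on $\phi$ needs only about $2L\Delta/\varepsilon^2$ evaluations. Enforcing (1.2) therefore costs a factor of order $\sqrt\kappa$, which warm starts, look-ahead and randomization cannot remove.
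- **One subproblem.** For quadratic $g$, deterministic solvers and large dimension, we determine the optimal number of evaluations exactly, for every tolerance $\sigma\in(0,\rho)$ in place of $\rho/2$ (Theorem 3.8). For (1.2) with $\kappa=10^4$ this number is 141, whereas the bound above is about 198,000.

Tests like (1.2) go back to Rockafellar (1976), and Ferreira et al. (2024) use one in a boosted DC algorithm. Zhang and Yamada (2023) study termination of the inner loop. The worst-case analyses of Abbaszadehpeivasti et al. (2021, 2025) and Gratton and Toint (2026) count outer iterations. The general lower bound of Carmon et al. (2020) has order $L\Delta/\varepsilon^2$, so it does not detect the cost of the test.

For one subproblem, an upper bound of order $\sqrt\kappa$ follows from known methods, and we do not claim that order as new. Exact complexities are known for criteria normalized by the unknown solution (Nemirovsky, 1992; Drori & Taylor, 2022). In (1.2) the normalization depends on the output, which leads to a different extremal problem. To our knowledge, neither the exact count nor the lower bound for a whole run has appeared before.

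We borrow the ideas of chain functions and resisting oracles from Nemirovsky (1992) and Carmon et al. (2020). Conditioning a Gaussian matrix on adaptive queries is the technique of Simchowitz et al. (2018), who proved a lower bound proportional to the number of eigenvectors sought; see also Braverman et al. (2020).

Section 2 collects the tools. Section 3 proves the two results, and Section 4 lists what remains open.

## 2. Preliminaries and Notation

The Euclidean norm and the operator norm are both written $\|\cdot\|$. For a positive definite matrix $M$, we put $\|x\|_M=\langle Mx,x\rangle^{1/2}$. Let $\mathcal F$ be the class of $\rho$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. A *call* to $f$ returns $f(z)$ and $\nabla f(z)$ at a chosen point $z$.

We begin with a known upper bound.

**Theorem 2.1.** Let $f\in\mathcal F$ have minimizer $x^*$. Starting from $x$, one can use $2j$ calls to compute $y$ with
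$$\|\nabla f(y)\|\le \sqrt8\,L\|x-x^*\|/(j+1)^2.$$

Indeed, $j$ steps of Nesterov's method give $z$ with $f(z)-f(x^*)\le2L\|x-x^*\|^2/(j+1)^2$ (Beck & Teboulle, 2009). Then $j$ steps of OGM-G give $\|\nabla f(y)\|^2\le4L(f(z)-f(x^*))/(j+1)^2$ (Kim & Fessler, 2021). This combination was noted by Nesterov et al. (2021).

A *GOE matrix* of order $m$ is $W=(X+X^T)/\sqrt{2m}$, where $X$ has independent standard normal entries. For $\eta>0$ put
$$\omega=\tfrac12\big(\sqrt{\eta^2+4}-\eta\big)\in(0,1).$$

**Lemma 2.2.** Let $W$ be a GOE matrix of order $m$.

1. As $m\to\infty$, $\|W\|\to2$ in probability.
2. Let $U$ be a deterministic $m\times r$ matrix with orthonormal columns. The law of $U^T(W-\mathrm i\eta)^{-1}U$ does not depend on $U$. For fixed $r$ and $\eta$, this matrix tends to $\mathrm i\omega I_r$ in probability. In particular, $U^T(W^2+\eta^2I)^{-1}U\to(\omega/\eta)I_r$.
3. Let $v_1,\dots,v_j$ be orthonormal, each a measurable function of the products of $W$ with the preceding ones. Given $Wv_1,\dots,Wv_j$, the compression of $W$ to $\{v_1,\dots,v_j\}^\perp$ is distributed as $\sqrt{1-j/m}$ times a GOE matrix of order $m-j$.

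**Proof.** Part 1 and the semicircle law are classical (Anderson et al., 2010). The latter gives $m^{-1}\operatorname{tr}(W-\mathrm i\eta)^{-1}\to\mathrm i\omega$.

The law of $W$ is orthogonally invariant. Hence, given the eigenvalues, the quadratic form of $(W-\mathrm i\eta)^{-1}$ at a fixed unit vector has this normalized trace as its mean, and has variance $O(1/(m\eta^2))$. Part 2 follows by polarization and by taking imaginary parts.

Part 3 follows by induction on $j$. Rotate the new vector to the first coordinate, and use the independence of the first row from the remaining block. □

The exact count will be expressed through the following quantity.

**Definition 2.3.** For $0<\sigma<\rho<L$, let $R(t)=(t^2-\sigma^2)(t-\rho)(t-L)$ and

$$\Lambda(\sigma,\rho,L)=\int_\sigma^\rho\frac{dt}{\sqrt{R(t)}}\ \Big/\int_L^\infty\frac{dt}{\sqrt{R(t)}}. \tag{2.1}$$

The polynomials in the next lemma are those of Zolotarev (Akhiezer, 1990). We include a derivation in the form that we need.

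**Lemma 2.4.**

1. $\Lambda$ is continuous in $L$, exceeds 1, and tends to 1 as $L\downarrow\rho$. As $L\to\infty$,
$$\Lambda\sim\sqrt L\int_0^{\pi/2}\frac{ds}{\sqrt{\rho+\sigma-(\rho-\sigma)\sin^2s}}. \tag{2.2}$$
2. If $\Lambda$ equals an integer $D$, there are a real polynomial $Z$ of degree $D$ and points $\rho=t_1<\dots<t_D=L$ such that
$$Z(\pm\sigma)=\mp1,\qquad Z(t_i)=(-1)^i,\qquad |Z|\le1\text{ on }[\rho,L],\qquad (-1)^DZ>1\text{ on }(L,\infty).$$

**Proof.** The Schwarz–Christoffel map $w(z)=\int_L^zR^{-1/2}$ sends the upper half-plane onto a rectangle. Its vertical sides are the images of $[\rho,L]$ and $[-\sigma,\sigma]$. Comparing the horizontal sides gives
$$\int_\sigma^\rho R^{-1/2}=\int_L^\infty R^{-1/2}+\int_{-\infty}^{-\sigma}R^{-1/2}.$$
Thus $\Lambda>1$. As $L\downarrow\rho$, the first integral on the right diverges and the second stays bounded, so $\Lambda\to1$.

Now substitute $t=\rho-(\rho-\sigma)\sin^2s$ in the numerator of (2.1), and $t=Ls$ in the denominator. Dominated convergence gives continuity. It also gives (2.2), because $\int_1^\infty s^{-3/2}(s-1)^{-1/2}ds=2$.

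For part 2, let $\mu$ be the equilibrium measure of $E=[-\sigma,\sigma]\cup[\rho,L]$. It has no atoms and equals harmonic measure at infinity. Its potential $\int\log|z-t|\,d\mu(t)$ is continuous, equals $\log\operatorname{cap}E$ on $E$, and is larger elsewhere (Ransford, 1995).

The function $\operatorname{Re}w/\int_\sigma^\rho R^{-1/2}$, extended by reflection, is the harmonic measure of $[-\sigma,\sigma]$ in the complement of $E$. Evaluating it at infinity gives $\mu([-\sigma,\sigma])=1/\Lambda=1/D$. Therefore
$$Z(z)=(-1)^D\cosh\Big(D\int\log(z-t)\,d\mu(t)-D\log\operatorname{cap}E\Big)$$
is single-valued off $E$. At $t\in E$ its limits from both sides equal $\cos\big(\pi D\,\mu((-\infty,t])\big)$. Hence $Z$ is entire, and its growth makes it a polynomial of degree $D$. The stated properties follow from these two formulas for $Z$. □

## 3. Complexity of the Inexact Boosted Difference of Convex Algorithm

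We recall the method of Bui et al. (2026).

> **Algorithm 1: iBDCA**
>
> **Step 1.** Choose $x_0$, $\alpha>0$, $\bar\lambda>0$ and $\beta\in(0,1)$. Put $k=0$.
>
> **Step 2.** Compute a point $y_k$ satisfying (1.2).
>
> **Step 3.** Put $d_k=y_k-x_k$, and stop if $d_k=0$.
>
> **Step 4.** Let $\lambda_k$ be the first of $\bar\lambda,\beta\bar\lambda,\beta^2\bar\lambda,\dots$ with $\phi(y_k+\lambda_kd_k)\le\phi(y_k)-\frac\alpha2\lambda_k\|d_k\|^2$.
>
> **Step 5.** Put $x_{k+1}=y_k+\lambda_kd_k$, increase $k$, and return to Step 2.

Our lower bound covers a larger family of methods.

**Definition 3.1.** A *run* is a finite or infinite sequence $x_0,y_0,x_1,y_1,\dots$ satisfying (1.2) and
$$x_{k+1}=y_k+\lambda_kd_k,\qquad\lambda_k\ge0,\qquad\phi(x_{k+1})\le\phi(y_k).$$
An *implementation* is a measurable, possibly randomized procedure that knows $h$, $x_0$ and all numerical parameters, and learns about $g$ only through calls. It may call $g$ anywhere and store all the answers. It *succeeds* if it outputs a finite run containing a point with $\|\nabla\phi\|\le\varepsilon$.

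This includes Algorithm 1 with any parameters and any inner solver. It also includes exact line search and the unboosted choice $\lambda_k=0$.

### 3.1. Analysis of the overall complexity

We first record the upper bound.

**Proposition 3.2.** In any run, at most $9L\Delta/(2\varepsilon^2)$ iterations start at a point with $\|\nabla\phi(x_k)\|>\varepsilon$. Step 2 can be carried out with at most $6\sqrt\kappa$ calls. If $\alpha\le\rho/2$ and $\beta,\bar\lambda$ are fixed, Algorithm 1 can thus be implemented to succeed with $O(1+\sqrt\kappa\,L\Delta/\varepsilon^2)$ calls.

**Proof.** Omitting the index $k$, we have
$$\begin{aligned}\phi(x)-\phi(y)={}&\big[g(x)-g(y)+\langle\nabla g(y),d\rangle\big]+\big[h(y)-h(x)-\langle\nabla h(x),d\rangle\big]\\&-\langle\nabla g(y)-\nabla h(x),d\rangle.\end{aligned}$$
The first bracket is at least $\|\nabla g(x)-\nabla g(y)\|^2/(2L)$. The second is at least $\frac\rho2\|d\|^2$, so by (1.2) it absorbs the last term. Moreover,
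$$\|\nabla\phi(x)\|\le\|\nabla g(x)-\nabla g(y)\|+\tfrac\rho2\|d\|\le\tfrac32\|\nabla g(x)-\nabla g(y)\|.$$
Each iteration therefore decreases $\phi$ by at least $2\|\nabla\phi(x)\|^2/(9L)$, which proves the first claim.

Apply Theorem 2.1 to $f=g-\langle\nabla h(x),\cdot\rangle$ with $j=\lfloor3\sqrt\kappa\rfloor$. By strong convexity,
$$3\|\nabla f(y)\|\le\rho\|x-x^*\|\le\rho\|y-x\|+\|\nabla f(y)\|,$$
and this gives (1.2).

Finally, $\langle\nabla\phi(y),d\rangle\le-\frac\rho2\|d\|^2$ (Bui et al., 2026, Proposition 3.2). Hence $\phi(y+\lambda d)\le\phi(y)-\frac\lambda2(\rho-L\lambda)\|d\|^2$. Step 4 accepts every $\lambda\le1/(2\kappa)$, so it uses $O(1+\log\kappa)$ calls. □

The next result limits how much work can be shared between linear systems with a common matrix. All right-hand sides are known in advance. Even so, one product contributes only $O(\eta)$ to the progress summed over all the systems.

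**Proposition 3.3.** Fix $\eta>0$ and integers $K\ge1$, $Q\ge0$. Let $B=W^2+\eta^2I$, where $W$ is a GOE matrix of order $m$. For deterministic $b_1,\dots,b_K\in\mathbb R^m$, put $S=(\langle b_l,B^{-1}b_{l'}\rangle)_{l,l'}$.

Suppose a randomized procedure forms at most $Q$ adaptive products with $B$ and outputs a subspace $Y$ with $\dim Y\le K$. Let $\Pi$ be the $B$-orthogonal projection onto $Y$. Then

$$\sum_{l=1}^K\|\Pi B^{-1}b_l\|_B^2\le2\eta(Q+K)\|S\| \tag{3.1}$$

with probability tending to 1 as $m\to\infty$, uniformly over procedures.

**Proof.** By conditioning on its random choices, we may assume that the procedure is deterministic. Let it finish by multiplying a basis of $Y$ by $B$.

A product with $B$ can be obtained from two products with $W$. After orthogonalizing and padding, the procedure multiplies $W$ by adaptively chosen orthonormal vectors $v_1,\dots,v_s$, where $s=2(Q+K)$. Their complex span $V$ contains $Y$ and $WY$.

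Put $\xi_l=(W-\mathrm i\eta)^{-1}b_l$. We claim that, with probability tending to 1,

$$|v_j^T\xi|^2\le\eta\|\xi\|^2\quad\text{for all }j\le s\text{ and all }\xi\in\operatorname{span}_{\mathbb C}\{\xi_1,\dots,\xi_K\}. \tag{3.2}$$

Fix $j$. Let $P$ be the orthogonal projection onto $\{v_1,\dots,v_{j-1}\}^\perp$, and let $W'$ be the compression of $W$ to that space. The subspace
$$X_j=\operatorname{span}\{v_j,\ Pb_1,\dots,Pb_K,\ PWv_1,\dots,PWv_{j-1}\}$$
has dimension at most $K+s$ and is determined by the earlier answers.

Since $0<\omega<1$, we can choose $\gamma>0$ with $(\omega+\gamma)^2\le\omega-\gamma$. By Lemma 2.2, the compression of $(W'-\mathrm i\eta)^{-1}$ to $X_j$ is within $\gamma$ of $\mathrm i\omega I$, with conditional probability tending to 1 uniformly in the earlier answers. The scale factor in part 3 of that lemma tends to 1 and does not affect this limit.

Let $\xi$ be as in (3.2), and put $b=(W-\mathrm i\eta)\xi$. Then
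$$r:=(W'-\mathrm i\eta)P\xi=Pb-PW(I-P)\xi$$
belongs to the complexification of $X_j$. Consequently,
$$|v_j^T\xi|=|v_j^T(W'-\mathrm i\eta)^{-1}r|\le(\omega+\gamma)\|r\|$$
and
$$\eta\|\xi\|^2\ge\eta\|P\xi\|^2=\operatorname{Im}\,r^*(W'-\mathrm i\eta)^{-1}r\ge(\omega-\gamma)\|r\|^2.$$
These inequalities and a union bound over $j$ prove (3.2).

The Gram matrix of $\xi_1,\dots,\xi_K$ is $S$, so (3.2) gives $\sum_l|v_j^T\xi_l|^2\le\eta\|S\|$ for each $j$.

The map $z\mapsto(W+\mathrm i\eta)z$ is an isometry from $(\mathbb R^m,\|\cdot\|_B)$ into $\mathbb C^m$. It sends $B^{-1}b_l$ to $\xi_l$ and sends $Y$ into $V$. Hence
$$\|\Pi B^{-1}b_l\|_B^2\le\|\xi_l\|^2-\operatorname{dist}(\xi_l,V)^2=\sum_{j=1}^s|v_j^T\xi_l|^2.$$
Summing over $l$ proves (3.1). □

It follows that the costs of $K$ subproblems add up, to within a constant factor.

**Corollary 3.4.** Fix $K\ge1$ and $\theta>0$, and let $n$ be sufficiently large. Suppose a randomized procedure forms at most $K(\frac16\sqrt{\kappa-1}-1)$ products with an unknown symmetric matrix $A$ and outputs $y_1,\dots,y_K$. Then, for some $A$ with $\rho I\preceq A\preceq LI$, the probability that
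$$\|Ay_l-e_l\|\le\tfrac\rho2\|y_l\|\quad\text{for all }l\le K$$
is at most $\theta$. Here $e_1,\dots,e_K$ are coordinate vectors.

**Proof.** Take $\eta^2=4.5/(\kappa-1)$ and $A=\rho\eta^{-2}B$. The spectrum of $A$ lies in $[\rho,L]$ with probability tending to 1.

The test implies $\|y_l-A^{-1}e_l\|_A\le\frac12\|y_l\|_A$. So the angle between $y_l$ and $B^{-1}e_l$ in the $B$-inner product is at most $\pi/6$. With $Y=\operatorname{span}\{y_1,\dots,y_K\}$, inequality (3.1) yields $\frac34\operatorname{tr}S\le2\eta(Q+K)\|S\|$.

Since $S\to(\omega/\eta)I$ and $3/(8\eta)>\frac16\sqrt{\kappa-1}$, the tests all hold with probability tending to 0. Averaging over $W$ gives the required matrix. □

We now construct a DC problem on which every run must solve a new linear system at each iteration. Put $\tau=10^{-2}$ and $\delta=10^{-5}$. Let $\chi$ be the convex function with
$$\chi(0)=0,\qquad\chi'(t)=\min\{1,\max\{0,3t/\tau-1\}\}.$$
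Let $G$ be the $J\times J$ tridiagonal matrix with diagonal entries 1 and adjacent entries $\tau$. Given a positive definite matrix $M$ and vectors $u_1,\dots,u_J$, define

$$g(x)=\tfrac12\|x\|_M^2+\tfrac\rho2\|x\|^2,\qquad h(x)=\langle u_1,x\rangle+\sum_{l=2}^J\chi(\langle u_l,x\rangle)+\tfrac\rho2\|x\|^2. \tag{3.3}$$

Write $p_l=M^{-1}u_l$, $a_k=p_1+\dots+p_k$, $a_0=0$, and
$$H=(\langle u_l,p_{l'}\rangle)_{l,l'},\qquad F_k(x)=\Big(\sum_{l\ge k+2}\langle u_l,x\rangle^2\Big)^{1/2}.$$
For $0\le k\le J-1$, we say that $x$ is *at stage $k$* if
$$\|x-a_k\|_M\le\tfrac14,\qquad F_k(x)\le10\delta,\qquad\text{and, when }k\ge1,\quad\langle u_{k+1},x\rangle\ge2\tau/3.$$

**Proposition 3.5.** Suppose that $M\succeq10^6\rho I$ and $\|H-G\|\le\delta/J$. Then the following hold.

i. $\phi(0)-\inf\phi\le0.52J$.

ii. If $x$ is at stage $k$, then $\nabla\phi(x)=M(x-a_k)-u_{k+1}$.

iii. In every run from $x_0=0$, and for $0\le k\le J-2$, we have $\|y_k-a_{k+1}\|_M\le\delta$, and both $y_k$ and $x_{k+1}$ are at stage $k+1$.

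**Proof.** Since $\|H\|\le1.03$,

$$\sum_l\langle u_l,z\rangle^2\le1.03\|z\|_M^2\quad\text{for all }z. \tag{3.4}$$

As $\chi(t)\le|t|$, we get $\phi(z)\ge\frac12\|z\|_M^2-\sqrt{1.03J}\,\|z\|_M$. Together with $\phi(0)=0$, this proves (i).

For $k\ge1$, the vector $(\langle u_l,a_k\rangle)_l$ is within Euclidean distance $\delta$ of the sum of the first $k$ columns of $G$. The entries of that sum are at least 1 for $l\le k$, equal $\tau$ for $l=k+1$, and vanish for $l\ge k+2$.

Let $x$ be at stage $k$. By (3.4) and the definition of a stage, $\chi'(\langle u_l,x\rangle)$ equals 1 for $2\le l\le k+1$ and equals 0 for $l\ge k+2$. Thus $\nabla h(x)=Ma_{k+1}+\rho x$, which proves (ii).

We prove (iii) by induction, noting that $0$ is at stage 0. Let $x=x_k$ be at stage $k\le J-2$. Put $y=y_k$, $d=y-x$ and $w=y-a_{k+1}$.

*The inexact step.* Condition (1.2) reads $\|Mw+\rho d\|\le\frac\rho2\|d\|$. Hence $\|Mw\|\le\frac32\rho\|d\|$, and the lower bound on $M$ gives $\|w\|_M\le1.5\cdot10^{-6}\|d\|_M$. We also have $d=p_{k+1}+(a_k-x)+w$ and $\big|\|p_{k+1}\|_M-1\big|\le\delta$. It follows that
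$$0.7\le\|d\|_M\le1.3,\qquad\|w\|_M\le\delta.$$
Using (3.4) and $F_k(x)\le10\delta$, we obtain

$$\begin{aligned}|\langle u_{k+2},y\rangle-\tau|&\le3\delta,&\qquad F_{k+1}(y)&\le3\delta,\\ |\langle u_{k+2},d\rangle-\tau|&\le13\delta,&\qquad F_{k+1}(d)&\le13\delta.\end{aligned} \tag{3.5}$$

In particular, $y$ is at stage $k+1$. By (ii),
$$\langle\nabla\phi(y),d\rangle=\langle Mw-u_{k+2},d\rangle\ge-0.011.$$

*The line search.* For $\lambda\ge0$ put $t_l=\langle u_l,y\rangle$, $s_l=\lambda\langle u_l,d\rangle$, and
$$r_l=\chi(t_l+s_l)-\chi(t_l)-\chi'(t_l)s_l.$$
If $t_l$ is at distance at least $\gamma>0$ from $[\tau/3,2\tau/3]$, then
$$r_l\le\max\{|s_l|-\gamma,0\}\le s_l^2/(4\gamma).$$
We may take $\gamma=0.99$ for $2\le l\le k+1$, and $\gamma=\tau/4$ for $l\ge k+3$. Also $r_{k+2}=0$, since $t_{k+2}\ge2\tau/3$ and $s_{k+2}\ge0$. By (3.4) and (3.5),
$$\begin{aligned}\phi(y+\lambda d)-\phi(y)&=\lambda\langle\nabla\phi(y),d\rangle+\tfrac12\lambda^2\|d\|_M^2-\sum_{l\ge2}r_l\\&\ge-0.011\lambda+\Big[\Big(\frac12-\frac{1.03}{3.96}\Big)0.49-\frac{(13\delta)^2}{\tau}\Big]\lambda^2\\&\ge0.11\lambda(\lambda-0.1).\end{aligned}$$
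The condition $\phi(x_{k+1})\le\phi(y)$ therefore forces $\lambda_k\le0.1$.

It follows that $\|x_{k+1}-a_{k+1}\|_M\le\delta+0.13$. By (3.5), we also have $F_{k+1}(x_{k+1})\le5\delta$ and $\langle u_{k+2},x_{k+1}\rangle\ge\tau-3\delta$. So $x_{k+1}$ is at stage $k+1$. □

Combining Propositions 3.3 and 3.5 gives the first main result. We have not tried to optimize its constants.

**Theorem 3.6.** Let $\kappa\ge10^{11}$, $L\Delta/\varepsilon^2\ge2\cdot10^4$ and $\theta>0$. For every sufficiently large $n$ there is $h\in\mathcal F$ with the following property. For each implementation that makes at most
$$10^{-10}\,\sqrt\kappa\,\frac{L\Delta}{\varepsilon^2}$$
calls, there is a quadratic $g\in\mathcal F$ with $\phi(0)-\inf\phi\le\Delta$ on which the implementation, started at $x_0=0$, succeeds with probability at most $\theta$.

**Proof.** Replacing $g,h$ by $s^2g(\cdot/s),s^2h(\cdot/s)$ preserves $\mathcal F$ and rescales runs. It multiplies $\varepsilon$ by $s$ and $\Delta$ by $s^2$. We may thus assume $\varepsilon=\sqrt L/100$. Then $\Delta\ge2$, and the budget is $Q=\lfloor10^{-6}\sqrt\kappa\,\Delta\rfloor$.

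*The instance.* Put
$$K=\lfloor\Delta\rfloor,\qquad J=K+1,\qquad\ell=L/1000,\qquad\eta=\sqrt{10^9/\kappa}\le0.1.$$
Write $\mathbb R^n=\mathbb R^J\times\mathbb R^m$. Let $c_1,\dots,c_J$ be the columns of $G^{1/2}$, which are unit vectors. Let $b_l\in\mathbb R^m$ be $\sqrt{\eta/(2\omega)}\,c_l$ padded with zeros. With $B=W^2+\eta^2I$ as above, use (3.3) with
$$M=\ell\begin{pmatrix}I_J&0\\0&B\end{pmatrix},\qquad u_l=\sqrt\ell\,\big(c_l/\sqrt2,\ b_l\big).$$
The first block will keep the gradient large. The second will make the subproblems expensive.

The function $h$ does not depend on $W$. Its gradient is Lipschitz with constant at most
$$\rho+\frac3\tau\cdot\frac\ell2\Big(1+\frac\eta\omega\Big)\|G\|\le L,$$
so $h\in\mathcal F$. We have $M\succeq\ell\eta^2I=10^6\rho I$. Also $H=\frac12G+S$, where $S=(\langle b_l,B^{-1}b_{l'}\rangle)_{l,l'\le J}$.

By Lemma 2.2, the event
$$\mathcal E=\{\|W\|\le3,\ \|S-\tfrac12G\|\le\delta/J\}$$
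has probability tending to 1 as $m\to\infty$. On $\mathcal E$ we have $g\in\mathcal F$, and Proposition 3.5 applies. In particular, $\phi(0)-\inf\phi\le0.52J\le\Delta$.

*A successful run is long.* At a point of any stage, Proposition 3.5(ii) shows that the first block of $\nabla\phi$ has norm at least
$$\sqrt{\ell/2}-\sqrt\ell/4>\varepsilon.$$
On $\mathcal E$, a successful output must therefore contain $y_0,\dots,y_{K-1}$. Setting $y_{-1}=0$, part (iii) gives

$$\|y_{l-1}-y_{l-2}-p_l\|_M\le2\delta\qquad(1\le l\le K). \tag{3.6}$$

*A long run is expensive.* Let $Y$ be the span of the second blocks of those of $y_0,\dots,y_{K-1}$ that the implementation outputs. A call to $g$ can be answered with one product with $B$. Hence (3.1) holds for $Y$ and $b_1,\dots,b_K$ with probability tending to 1.

Suppose that (3.1), $\mathcal E$ and success all occur. The second block of $\sqrt\ell\,p_l$ is $B^{-1}b_l$. By (3.6), this vector is within $B$-distance $2\delta$ of $Y$. Thus
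$$\|\Pi B^{-1}b_l\|_B^2\ge\tfrac12-\delta-4\delta^2\ge0.49.$$
Since $\|S\|\le0.52$, inequality (3.1) gives $0.49K\le1.04\,\eta(Q+K)$. Using $\eta\le0.1$ and $K\ge\Delta/2$, we obtain
$$Q\ge0.37K/\eta>5\cdot10^{-6}\sqrt\kappa\,\Delta,$$
which contradicts the budget.

The probability of success given $\mathcal E$ therefore tends to 0, uniformly over implementations. For large $m$, averaging gives a matrix $W\in\mathcal E$ on which it is at most $\theta$. □

Theorem 3.6 concerns the cost of producing a run. Stationary points themselves are cheaper to find. Indeed, $x^+=x-\nabla\phi(x)/L$ satisfies $\phi(x^+)\le\phi(x)-\|\nabla\phi(x)\|^2/(2L)$ under the assumptions of (1.1). This point is the first inner iterate of Bui et al. (2026). Stopping every inner loop there, without checking (1.2), saves a factor of order $\sqrt\kappa$ in the worst case.

### 3.2. Solving one subproblem by gradient descent with optimal steps

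Fix $\sigma\in(0,\rho)$. Given $x$ and an unknown quadratic $f\in\mathcal F$, we seek $y$ with

$$\|\nabla f(y)\|\le\sigma\|y-x\|. \tag{3.7}$$

Step 2 is the case $f=g-\langle\nabla h(x_k),\cdot\rangle$, $x=x_k$ and $\sigma=\rho/2$. A call at $x$ is counted, and no call at the output $y$ is required. Put
$$N^*=\lceil\Lambda(\sigma,\rho,L)\rceil-1.$$

For a real polynomial $q$, define $T_q(t)=\big((t^2-\sigma^2)q(t)-t\big)/\sigma$. Then $T_q(\pm\sigma)=\mp1$, and expanding gives

$$(1-tq(t))^2-\sigma^2q(t)^2=\sigma^2\,\frac{T_q(t)^2-1}{t^2-\sigma^2}. \tag{3.8}$$

This identity links (3.7) to Lemma 2.4.

**Proposition 3.7.** There are positive numbers $r_1,\dots,r_{N^*}$, depending only on $\sigma,\rho,L$, with the following property. For every quadratic $f\in\mathcal F$, the iteration
$$z_0=x,\qquad z_j=z_{j-1}-\frac1{r_j}\nabla f(z_{j-1})$$
ends at a point $y=z_{N^*}$ satisfying (3.7).

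**Proof.** Let $D=N^*+1$. By Lemma 2.4, there is $L'\ge L$ with $\Lambda(\sigma,\rho,L')=D$. Let $Z$ and $t_1,\dots,t_D$ correspond to $L'$. Since $Z(\pm\sigma)=\mp1$,
$$q(t)=\frac{t+\sigma Z(t)}{t^2-\sigma^2}$$
is a polynomial of degree $D-2$, and $T_q=Z$.

At a point $t_i$ with $Z(t_i)=\pm1$, we have $1-t_iq(t_i)=\mp\sigma/(t_i\mp\sigma)$. These values alternate in sign. Hence $1-tq(t)$ has $D-1$ roots $r_j\in(\rho,L')$ and equals $\prod_j(1-t/r_j)$.

Let $A$ be the Hessian of $f$. The iteration gives
$$\nabla f(y)=(I-Aq(A))\nabla f(x),\qquad y-x=-q(A)\nabla f(x).$$
Since $|Z|\le1$ on the spectrum of $A$, identity (3.8) yields (3.7). □

The next theorem shows that no deterministic method saves even one call.

**Theorem 3.8.** Let $0<\sigma<\rho<L$ and $n\ge2N^*$. The least number of calls with which a deterministic method can guarantee (3.7) for all quadratic $f\in\mathcal F$ is exactly $N^*$. For $\sigma=\rho/2$,
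$$\lim_{\kappa\to\infty}\frac{N^*}{\sqrt\kappa}=\int_0^{\pi/2}\frac{ds}{\sqrt{1+\frac12\cos^2s}}=1.4157\ldots$$

**Proof.** Sufficiency is Proposition 3.7, and the limit follows from (2.2). A method that makes no call fails when the linear term of $f$ is large enough. So assume $D:=N^*\ge2$, and consider a method that makes $D-1$ calls.

*A hard spectrum.* Since $1<D<\Lambda(\sigma,\rho,L)$, there is $L'\in(\rho,L)$ with $\Lambda(\sigma,\rho,L')=D$. Take the corresponding $Z$ and $t_1,\dots,t_D$, and then replace $t_D=L'$ by $t_D=L$. Now $(-1)^iZ(t_i)\ge1$ for all $i$, with strict inequality for $i=D$.

Put $w_i=\prod_{j\ne i}|t_i-t_j|^{-1}$. The formula for divided differences gives
$$\sum_i(-1)^iw_i\,r(t_i)=0\quad\text{for every polynomial }r\text{ of degree at most }D-2.$$
Let $A_0=\operatorname{diag}(t_1,\dots,t_D)$, and let $b\in\mathbb R^D$ have entries $b_i=\sqrt{w_i/|Z(t_i)|}$.

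Suppose $z=q(A_0)b$ with $\deg q\le D-2$. Then $T_q-Z=(t^2-\sigma^2)r$ with $\deg r\le D-2$. By (3.8) and the inequality $T_q^2\ge Z^2+2Z(T_q-Z)$,

$$\frac{\|A_0z-b\|^2-\sigma^2\|z\|^2}{\sigma^2}\ge\sum_ib_i^2\,\frac{Z(t_i)^2-1}{t_i^2-\sigma^2}+2\sum_i(-1)^iw_i\,r(t_i)>0. \tag{3.9}$$

The vectors $b,A_0b,\dots,A_0^{D-1}b$ are linearly independent. Use their Gram–Schmidt orthonormalization as the coordinate basis of $\mathbb R^D$. Then $A_0$ is tridiagonal, $b$ is a multiple of $e_1$, and (3.9) holds for every $z$ whose last coordinate is zero.

*A resisting oracle.* Translate so that $x=0$. For an $n\times D$ matrix $U$ with orthonormal columns $v_1,\dots,v_D$, put
$$f_U(y)=\tfrac L2\|y\|^2+\tfrac12\langle(A_0-LI)U^Ty,U^Ty\rangle-\langle b,U^Ty\rangle.$$
This quadratic belongs to $\mathcal F$. At a point orthogonal to $v_j,\dots,v_D$, its value and gradient depend on $U$ only through $v_1,\dots,v_j$.

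Treat the output as query number $D$. After query $j$ is made, choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to the first $j$ queries. This is possible because $n\ge2D$. Each answer is then determined by the columns already chosen, and it agrees with the final function $f_U$.

For the output $y$, the vector $z=U^Ty$ has last coordinate zero. By (3.9),
$$\|\nabla f_U(y)\|^2-\sigma^2\|y\|^2=\|A_0z-b\|^2-\sigma^2\|z\|^2+(L^2-\sigma^2)\|y-Uz\|^2>0.$$
Thus (3.7) fails. □

## 4. Conclusion

We have determined the cost of the relative error test of iBDCA in high dimension:

- For large $\kappa$ and $L\Delta/\varepsilon^2$, the best implementation makes $\Theta(\sqrt\kappa\,L\Delta/\varepsilon^2)$ calls to $g$ in the worst case. The inner and outer costs multiply, even when $h$ is known, $g$ is quadratic and randomization is allowed.
- One quadratic subproblem costs a deterministic solver exactly $\lceil\Lambda(\sigma,\rho,L)\rceil-1$ calls in the worst case. Gradient descent with steps derived from a Zolotarev polynomial attains this number.

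Some questions remain open. For nonquadratic subproblems with $\sigma=\rho/2$, our results place the deterministic cost between $(1.4157\ldots-o(1))\sqrt\kappa$ and $6\sqrt\kappa$, and we do not know the exact constant. Theorem 3.6 identifies the order of growth, but its constants are too weak to be informative at moderate $\kappa$. We also do not know how the cost of a whole run depends on the tolerance as $\sigma/\rho\to0$.

## REFERENCES

Abbaszadehpeivasti, H., de Klerk, E., & Taylor, A. (2025). On the convergence rate of the boosted Difference-of-Convex Algorithm (DCA). arXiv:2510.16569.

Abbaszadehpeivasti, H., de Klerk, E., & Zamani, M. (2021). On the rate of convergence of the Difference-of-Convex Algorithm (DCA). arXiv:2109.13566.

Akhiezer, N. I. (1990). *Elements of the theory of elliptic functions*. American Mathematical Society.

Anderson, G. W., Guionnet, A., & Zeitouni, O. (2010). *An introduction to random matrices*. Cambridge University Press.

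Aragón-Artacho, F. J., Fleming, R. M. T., & Vuong, P. T. (2018). Accelerating the DC algorithm for smooth functions. *Mathematical Programming, 169*, 95–118.

Beck, A., & Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences, 2*(1), 183–202.

Braverman, M., Hazan, E., Simchowitz, M., & Woodworth, B. (2020). The gradient complexity of linear regression. *Proceedings of the 33rd Conference on Learning Theory*.

Bui, H. K. A., Pham, D. K., Tran, T. T., & Tran, B. D. (2026). Inexact boosted difference of convex algorithm. *Ho Chi Minh City University of Education Journal of Science, 23*(7), 1616–1627.

Carmon, Y., Duchi, J. C., Hinder, O., & Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming, 184*, 71–120.

Drori, Y., & Taylor, A. (2022). On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity, 68*, 101590.

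Ferreira, O. P., Mordukhovich, B. S., Santos, W. M. S., & Souza, J. C. O. (2024). An inexact boosted difference of convex algorithm for nondifferentiable functions. arXiv:2412.05697.

Gratton, S., & Toint, P. L. (2026). Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: A simple proof. arXiv:2601.15970.

Kim, D., & Fessler, J. A. (2021). Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *Journal of Optimization Theory and Applications, 188*, 192–219.

Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *Journal of Complexity, 8*(2), 153–175.

Nesterov, Y., Gasnikov, A., Guminov, S., & Dvurechensky, P. (2021). Primal–dual accelerated gradient methods with small-dimensional relaxation oracle. *Optimization Methods and Software, 36*(4), 773–810.

Ransford, T. (1995). *Potential theory in the complex plane*. Cambridge University Press.

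Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization, 14*(5), 877–898.

Simchowitz, M., El Alaoui, A., & Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proceedings of the 50th ACM Symposium on Theory of Computing*.

Zhang, Y., & Yamada, I. (2023). An inexact proximal linearized DC algorithm with provably terminating inner loop. arXiv:2305.06520.
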